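# Adaptive minimax regression on the interval with randomized designs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
A regression function, analytic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semi-axes $e^\gamma$, is observed at $n$ points of $[-1,1]$ with Gaussian errors of known variance $\sigma^2$. It is estimated point-wise under the loss $|\cdot|^p$. For the Chebyshev design, Artiles Martínez and Levit found the best accuracy of estimators that keep the rate $n^{-1/2}$ on pseudo-parametric scales of $(\gamma,M)$. On non-parametric scales, the squared $L^p$ error inside the interval is asymptotically $p\,\sigma^2N\log N/n$, where $N=\log n/(2\gamma)$.

We determine how far the constant $p$ can be lowered, at all points simultaneously, by a design chosen before any response is seen. Deterministic designs and designs with independent knots cannot lower it. If the design as a whole is drawn at random, and the risk is averaged over the draw, the infimum of the constant is $p^2/(p+2)$. More generally, one integral inequality describes the risks that a design can deliver jointly for known and for unknown $(\gamma,M)$. It is necessary for every non-sequential design, and its strict form is sufficient when the prescribed risks are continuous on the interval.

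**Keywords:** Adaptive estimation, analytic regression, exact constants, optimal design, randomization.

**AMS Subject Classification:** Primary 62G08, 62K05; secondary 62C20, 62G20.

## 1 Introduction

This paper concerns the choice of design in the regression model

$$y_k=f(x_k)+\xi_k,\qquad k=1,\dots,n,$$

where $x_k\in[-1,1]$ and the $\xi_k$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma$ known. Let $E_\gamma$ be the open ellipse with foci $\pm1$ and sum of semi-axes $e^\gamma$. We assume that $f$ lies in the class $\mathcal A(\gamma,M)$ of functions which are real on $[-1,1]$, analytic in $E_\gamma$ and bounded there by $M$. The value $f(x)$ is estimated under the loss $|\cdot|^p$, $p>0$, and one design has to serve all points $x$. Put

$$N=\frac{\log n}{2\gamma},\qquad \tau_n^2=\frac{\sigma^2N}{n},\qquad \psi_n^2=p\,\tau_n^2\log N,\qquad s=\frac p2 .$$

Following the white noise results of Ibragimov and Has'minskii [1982], Artiles Martínez and Levit [2002], cited below as AL, solved this problem for the Chebyshev knots $x_k=\cos\frac{(2k-1)\pi}{2n}$. When the class is known, the minimax error at an interior point is asymptotically $\mathcal N(0,\tau_n^2)$. When it is unknown, and the estimator must retain the parametric rate on very smooth classes, the optimal $L^p$ error is asymptotically $\psi_n$. At the end-points both $\tau_n^2$ and $\psi_n^2$ are doubled.

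The logarithmic price of point-wise adaptation goes back to Lepskii [1990]; see also Brown and Low [1996]. Exact constants in white noise were obtained by Lepski and Spokoiny [1997], Lepski and Levit [1998], Tsybakov [1998], and Klemelä and Tsybakov [2001]. Gaïffas [2007] found adaptive rates for independent knots with a possibly degenerate density. In these models the local amount of information is asymptotically non-random. We shall see that the exact constant can be improved by making it random.

Suppose that the density of knots near $x$ is $V$ times the Chebyshev density, where $V$ is a random variable. For finite mixtures of designs with piecewise constant relative density, at interior points other than the jumps, we show that $\tau_n^2$ and $\psi_n^2$ are multiplied respectively by

$$\big(\mathbf E\,V^{-s}\big)^{1/s}\qquad\text{and}\qquad \Big(\sup_{v>0}v^{-s}\,\mathbf P(V\le v)\Big)^{1/s}. \tag{1}$$

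These are the strong and the weak $L^s$ norms of $1/V$. If $\mathbf EV=1$, the first is at least one, but the second can be as small as $p/(p+2)$.

The weak norm appears for the following reason. The hardest function for an adaptive estimator is a narrow peak, just too low to be distinguished from zero. A peak of height $\psi_n/\sqrt v$ is missed when $V<v$. When $V>v$ it is detected, and it can then be estimated with error $o(\psi_n)$. One peak cannot have the critical height for several values of $V$.

A single toss of a coin already helps. Place two thirds of the knots on one half of the interval and one third on the other, following the Chebyshev density on each half, and let the coin decide which half is which. The optimal adaptive quadratic risk at every $x\ne0,\pm1$ is then asymptotically $3/4$ of its Chebyshev value.

Our main result, Theorem 4, gives the limit of such improvements over all non-sequential designs. Uniformly over the interval, the Chebyshev quadratic risk can be multiplied by any factor greater than $1/2$, and by no factor smaller than $1/2$. The theorem also gives the cost of the improvement. For instance, the adaptive quadratic risk can be reduced by 25 per cent while the minimax risk for a known class grows by 1 per cent.

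Randomization as a minimax device is familiar in the theory of model-robust designs (cf. Wu [1981], Li [1983], Waite and Woods [2022]). For $p=2$ our extremal law of $V$ is uniform on $[0,2]$, which is the fair randomization of capital in the investment game of Bell and Cover [1980]. That the factor 2 at the end-points is avoidable for polynomials of known degree follows from Kiefer and Wolfowitz [1960]. We know of no earlier result on the effect of randomizing the design on the constant of adaptation. Designs that use earlier responses, as in Bull [2013], are not covered by our lower bounds.

Section 2 collects the auxiliary facts. Sections 3 and 4 establish the two factors in (1), for known and unknown classes respectively. Section 5 optimizes over the design.

## 2 The building blocks

### 2.1 Classes and scales

Write $\alpha=(\gamma,M)$ and $\mathcal A(\alpha)=\mathcal A(\gamma,M)$. A *scale* is a sequence of non-empty sets $\Gamma_n\subset(0,\infty)^2$.

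**Definition 1** *A scale is non-parametric (NP) if*

$$\sup_{\alpha\in\Gamma_n}\frac{\gamma+|\log\gamma|+|\log M|}{\log n}\to0 .$$

*It is pseudo-parametric (PP) if there are constants $M_+,c_+>0$ such that $M\le M_+$ and $\gamma\ge c_+\log n$ on $\Gamma_n$ for all large $n$.*

The PP scales are the RPP scales of AL. The NP scales include every fixed class, and every scale on which conditions (71)–(74) of AL hold uniformly (their RNP scales). On an NP scale $N\to\infty$, and $N$ is asymptotically equivalent to the truncation order (53) of AL. Moreover $N$, $M$, $1/M$ and $1/\gamma$ are at most $n^{o(1)}$. The asymptotic bounds below are uniform over the scale under consideration.

Let $d\nu(x)=dx/(\pi\sqrt{1-x^2})$. The polynomials $t_0=1$ and $t_r(\cos\phi)=\sqrt2\cos r\phi$, $r\ge1$, are orthonormal in $L^2(\nu)$, and $|t_r|\le\sqrt2e^{\gamma r}$ in $E_\gamma$. Denote by $f_m$ the projection of $f$ on $t_0,\dots,t_{m-1}$.

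If $f\in\mathcal A(\alpha)$, then $f(\cos\phi)$ is analytic and bounded by $M$ in the strip $|\mathrm{Im}\,\phi|<\gamma$. Its $r$th Fourier coefficient therefore has modulus at most $Me^{-\gamma|r|}$. Together with Cauchy's estimate this gives, for real $\phi$,

$$\max_{[-1,1]}|f_m-f|\le\frac{2Me^{-\gamma m}}{1-e^{-\gamma}}\le2M(1+\gamma^{-1})e^{-\gamma m},\qquad \Big|\frac{d}{d\phi}f(\cos\phi)\Big|\le\frac M\gamma. \tag{2}$$

**Lemma 1** *For every NP scale there are positive $\varepsilon_n\to0$ such that, with $L=\lfloor(1-\varepsilon_n)N\rfloor$, the following holds for all large $n$ and all $\alpha\in\Gamma_n$.*

(a) *$\mathcal A(\alpha)$ contains every real polynomial of degree less than $L$ whose norm in $L^2(\nu)$ is at most $\sigma n^{-1/2}\log n$.*

(b) *$|f_m-f|\le\sigma/(2\sqrt n)$ on $[-1,1]$ for all $f\in\mathcal A(\alpha)$ and $m\ge(1+\varepsilon_n)N$.*

*On a PP scale the inequality in* (b) *holds for all large $n$ and all $m\ge1/c_+$.*

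**Proof.** By the Cauchy–Schwarz inequality, a polynomial as in (a) is bounded in $E_\gamma$ by

$$\sigma n^{-1/2}\log n\,\sqrt{2L}\,e^{\gamma L}\le\sigma\sqrt{2N}\,n^{-\varepsilon_n/2}\log n .$$

In (b), the bound (2) is at most $2M(1+\gamma^{-1})n^{-1/2-\varepsilon_n/2}$. Both claims follow if $\varepsilon_n\to0$ slowly enough. On a PP scale the bound (2) is $O(1/n)$ for $m\ge1/c_+$. □

### 2.2 The Chebyshev kernel and the information of a design

Let $K_m(x,z)=\sum_{r<m}t_r(x)t_r(z)$, with $K_0=0$. Throughout, $x=\cos\theta$ and $z=\cos\phi$ with $\theta,\phi\in[0,\pi]$. For $m\ge1$,

$$K_m(x,z)=\tfrac12\big(D_m(\theta-\phi)+D_m(\theta+\phi)\big),\qquad D_m(u)=\frac{\sin((m-\frac12)u)}{\sin(u/2)}.$$

From the definition, this formula and the inequalities $|\theta-\phi|\le\theta+\phi\le2\pi-|\theta-\phi|$, we obtain

$$|K_m|\le2m,\qquad|\partial_\phi K_m|\le m^2, \tag{3}$$

$$|K_m(x,x)-m|\le\frac1{\sin\theta},\qquad |K_m(x,z)|\le\frac1{\sin(\delta/2)}\quad\text{if }|\theta-\phi|\ge\delta. \tag{4}$$

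By orthonormality, for $l\le m$,

$$\int\big(K_m(x,z)-K_l(x,z)\big)^2d\nu(z)=K_m(x,x)-K_l(x,x). \tag{5}$$

**Definition 2** *A randomized design is a sequence of random vectors $X=(x_1,\dots,x_n)\in[-1,1]^n$, one for each $n$, which are independent of the errors and whose laws do not depend on $f$.*

Deterministic designs are a special case. Given an NP scale and a sequence $\alpha_n\in\Gamma_n$, take $L$ from Lemma 1 and define the *information at $x$* by

$$\mathcal I_n(x)=\frac1n\sum_{k=1}^n\frac{K_L^2(x,x_k)}{K_L(x,x)}.$$

**Lemma 2** *Every randomized design satisfies*

$$\int\liminf_{n\to\infty}\mathbf E\,\mathcal I_n(x)\,d\nu(x)\le1 .$$

**Proof.** Fix a small $\delta>0$ and let $S=\{\cos\theta:2\delta\le\theta\le\pi-2\delta\}$. If $\phi\in[\delta,\pi-\delta]$, then (4) and (5) give

$$\int_SK_L^2(x,z)\,d\nu(x)\le K_L(z,z)\le L+O(1).$$

For all other $\phi$ this integral is $O(1)$, by (4). Also $K_L(x,x)=L+O(1)$ on $S$. Hence $\int_S\mathcal I_n\,d\nu\le1+o(1)$, uniformly over all positions of the knots. Take expectations, apply Fatou's lemma and let $\delta\to0$. □

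### 2.3 Step designs

Let $h$ be a positive step function on $[0,\pi]$ with $\pi^{-1}\int_0^\pi h=1$. The *step design* generated by $h$ has the knots $x_k=\cos\phi_k$, where

$$\frac1\pi\int_0^{\phi_k}h(\phi)\,d\phi=\frac{2k-1}{2n}.$$

For $h\equiv1$ this is the Chebyshev design. A *step mixture* is the randomized design generated by a random step function $H$ which takes finitely many values and whose law does not depend on $n$.

For $0<\delta<\pi/2$ and $\theta\in[\delta,\pi-\delta]$, put

$$h_\delta(\theta)=\inf\{h(\phi):\phi\in[0,\pi],\ |\phi-\theta|\le\delta\}.$$

For the remaining $\theta$, let $h_\delta(\theta)$ be one half of this infimum. We shall use the weighted projection estimators

$$\hat f_{n,m}(x)=\frac1n\sum_{k=1}^n y_k\frac{K_m(x,x_k)}{h(\phi_k)}. \tag{6}$$

**Lemma 3** *Fix $h$ and $\delta$. There is a constant $C$ such that, for all $x\in[-1,1]$, $f\in\mathcal A(\gamma,M)$ and $0\le l\le m\le n^{1/5}$,*

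(a) $\displaystyle\mathbf{Var}\big(\hat f_{n,m}(x)-\hat f_{n,l}(x)\big)\le\frac{\sigma^2}n\Big(\frac m{h_\delta(\theta)}+C\Big)$,

(b) $|\mathbf E_f\hat f_{n,m}(x)-f_m(x)|\le CM(1+\gamma^{-1})\,n^{-3/5}$.

*Furthermore,*

(c) *if $\theta\in(0,\pi)$ is not a jump point of $h$, then $\mathcal I_n(x)\to h(\theta)$.*

**Remark 1** *On NP and PP scales the bound in* (b) *is $o(n^{-1/2})$. Thus, up to a negligible term, the bias of* (6) *does not depend on $h$. This is essential in Section 4.*

**Proof.** Cut $[0,\pi]$ into $n$ intervals, each of measure $1/n$ with respect to $\pi^{-1}h\,d\phi$. The $k$th interval contains $\phi_k$. Hence, for $g$ of total variation $\mathrm{TV}(g)$,

$$\Big|\frac1n\sum_{k=1}^ng(\phi_k)-\frac1\pi\int_0^\pi gh\,d\phi\Big|\le\frac{\mathrm{TV}(g)}n. \tag{7}$$

(a) Take $g=(K_m-K_l)^2/h^2$, whose variation is $O(m^3)$ by (3). The variance equals $\sigma^2/n$ times

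$$\frac1\pi\int_0^\pi\frac{(K_m-K_l)^2}h\,d\phi+O(m^3/n).$$

By (4), the range $|\phi-\theta|>\delta$ contributes $O(1)$. By (5), the remaining range contributes at most $K_m(x,x)/\inf_{|\phi-\theta|\le\delta}h(\phi)$. Finally, $K_m(x,x)\le m+O(1)$ for $\theta\in[\delta,\pi-\delta]$, and $K_m(x,x)\le2m$ for all $\theta$.

(b) Take $g=f(\cos\phi)K_m/h$. Its variation is at most $CM(1+\gamma^{-1})m^2$, by (2) and (3).

(c) Take $g=K_L^2$. Since $h$ is constant near $\theta$ and $L=n^{o(1)}$, relations (4), (5) and (7) give

$$\frac1n\sum_{k=1}^nK_L^2(x,x_k)=h(\theta)K_L(x,x)+O(1).$$

It remains to divide by $K_L(x,x)$, which tends to infinity. □

### 2.4 An extremal problem

For $a\in(0,\infty]$ and $b\in(0,\infty)$ put

$$c=\min(a,b),\qquad\rho=\exp\Big\{-\frac{(a/c)^s-1}s\Big\},\qquad\Psi(a,b)=\frac{s+\rho^{s+1}}{(s+1)\,c}, \tag{8}$$

with $\rho=0$ when $a=\infty$. The next lemma identifies $\Psi(a,b)$ as the least mean of $V$ for which the two factors in (1) are at most $a$ and $b$.

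**Lemma 4** *Let a random variable $V\ge0$ satisfy*

$$\mathbf EV^{-s}\le a^s,\qquad\mathbf P(V\le v)\le(bv)^s\quad\text{for all }v>0. \tag{9}$$

*Then $\mathbf EV\ge\Psi(a,b)$. If $U$ is uniform on $(0,1)$ and $Q(t)=c^{-1}\max(t^{1/s},\rho)$, then $V=Q(U)$ satisfies* (9) *and has mean $\Psi(a,b)$.*

**Proof.** Direct integration gives $\int_0^1Q=\Psi(a,b)$ and, for finite $a$,

$$\int_0^1Q^{-s}=c^s(1-s\log\rho)=a^s.$$

Also $\mathbf P(Q(U)\le v)\le(cv)^s$. This proves the second assertion.

Now let $V$ satisfy (9). By (9) and Markov's inequality, $\mathbf P(V\le v)\le(cv)^s$. Its quantile function therefore satisfies $Q_V(t)\ge t^{1/s}/c$, which settles the case $a=\infty$.

For finite $a$, put $\eta=(\rho/c)^{s+1}/s$. The function $v+\eta v^{-s}$ decreases on $(0,\rho/c)$ and increases afterwards. Its minimum over $v\ge t^{1/s}/c$ is thus attained at $Q(t)$. Integrating over $t$ gives

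$$\mathbf EV+\eta\,\mathbf EV^{-s}\ge\Psi(a,b)+\eta a^s,$$

and the first condition in (9) completes the proof. □

## 3 Minimax regression in $\mathcal A(\gamma,M)$

### 3.1 The statistical setting

An estimator may depend on the responses, the knots and any random numbers used to draw the knots. We regard these random numbers as part of $X$. The expectation $\mathbf E_f$ is taken over both $X$ and the errors. With $\zeta\sim\mathcal N(0,1)$, define the normalized minimax risk $A_n$ by

$$A_n^s(x,\alpha)=\frac1{\mathbf E|\zeta|^p}\inf_{\tilde f_n}\sup_{f\in\mathcal A(\alpha)}\mathbf E_f\big|\tau_n^{-1}\big(\tilde f_n(x)-f(x)\big)\big|^p .$$

For the Chebyshev design and a fixed class, $A_n\to1$ inside the interval (AL, Theorem 2).

### 3.2 Estimation in a randomized design

**Theorem 1** *Let $p>0$ and let $\Gamma_n$ be an NP scale.*

(a) *For a step mixture and any $\delta\in(0,\pi/2)$, uniformly in $x\in[-1,1]$ and $\alpha\in\Gamma_n$,*

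$$A_n^s(x,\alpha)\le\mathbf E\,H_\delta(\theta)^{-s}+o(1).$$

(b) *Take any randomized design, $x\in(-1,1)$ and $\alpha_n\in\Gamma_n$. If $\mathcal I_n(x)$ converges in law to $V$ along a subsequence, then along that subsequence*

$$\liminf A_n^s(x,\alpha_n)\ge\mathbf EV^{-s}.$$

**Proof: the upper bound.** Use (6) with $h=H$ and $m=\lceil(1+\varepsilon_n)N\rceil$. Given $H$, the error divided by $\tau_n$ is normal. By Lemmas 1 and 3, its mean is $o(1)$ and its variance is at most $1/H_\delta(\theta)+o(1)$. Since $H_\delta$ is bounded away from zero, averaging over $H$ gives (a).

**Proof of the lower bound.** Consider the functions

$$g_u(z)=\frac{u\,\sigma}{\sqrt n}\,\frac{K_L(x,z)}{\sqrt{K_L(x,x)}},\qquad u\in\mathbb R. \tag{10}$$

By (5) and Lemma 1(a), $g_u\in\mathcal A(\alpha_n)$ for $|u|\le\log n$. By (4), $g_u(x)=u\tau_n(1+o(1))$, where the last factor does not depend on $u$. Let $\mathbf P_u$ be the law of the data under $g_u$. As the law of $X$ does not involve $u$,

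$$\log\frac{d\mathbf P_u}{d\mathbf P_0}=uT-\frac{u^2}2\,\mathcal I_n(x),\qquad T=\frac1{\sigma^2}\sum_{k=1}^ny_k\,g_1(x_k). \tag{11}$$

Under $\mathbf P_u$, given $X$, the statistic $T$ is $\mathcal N(u\,\mathcal I_n(x),\mathcal I_n(x))$.

Fix $\eta,D>0$. Give $u$ the prior $\mathcal N(0,1/\eta)$ and use the loss $\min(|\cdot|^p,D)$. The posterior is normal with variance $(\mathcal I_n(x)+\eta)^{-1}$, and by Anderson's lemma its mean is a Bayes estimator. The prior probability of $|u|>\log n$ tends to zero. Hence

$$\inf_{\tilde u}\sup_{|u|\le\log n}\mathbf E_u|\tilde u-u|^p\ge\mathbf E\min\big(|\zeta|^p(\mathcal I_n(x)+\eta)^{-s},D\big)-o(1),$$

with $\zeta$ independent of $X$. Pass to the limit along the subsequence. Then let $D\to\infty$ and $\eta\to0$, using monotone convergence. □

## 4 Adaptive minimax regression

### 4.1 The adaptive risk

Following AL, let $\mathcal F_p(x)$ consist of the estimators for which

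$$\limsup_{n\to\infty}\sup_{\alpha\in\Gamma_n}\sup_{f\in\mathcal A(\alpha)}\mathbf E_f\big|\sqrt n\big(\tilde f_n(x)-f(x)\big)\big|^p<\infty$$

on every PP scale. The larger class $\mathcal F_p^0(x)$ requires only that $\limsup_n\mathbf E_0|\sqrt n\tilde f_n(x)|^p<\infty$ at $f\equiv0$. On an NP scale, define the normalized adaptive risk $B_n$ by

$$B_n^s(x,\alpha;\tilde f_n)=\sup_{f\in\mathcal A(\alpha)}\mathbf E_f\big|\psi_n^{-1}\big(\tilde f_n(x)-f(x)\big)\big|^p .$$

For the Chebyshev design and RNP scales, the best limit of $B_n$ is 1 inside the interval and 2 at the end-points (AL, Theorems 5 and 6).

### 4.2 Upper bound for step mixtures

**Theorem 2** *For every $p>0$ and every step mixture there is an estimator $\hat f_n$, not depending on $(\gamma,M)$, which belongs to $\mathcal F_p(x)$ for all $x\in[-1,1]$ and has the following property. For every NP scale and every $\delta\in(0,\pi/2)$, uniformly in $x\in[-1,1]$ and $\alpha\in\Gamma_n$,*

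$$B_n^s(x,\alpha;\hat f_n)\le\sup_{v>0}v^{-s}\,\mathbf P\big(H_\delta(\theta)\le v\big)+o(1).$$

**The estimator.** We first select an order by Lepski's method, as AL do, and then take a median of three estimators. For $j\ge0$ put

$$m_j=\lceil e^{\sqrt j}\rceil,\qquad\lambda_j^2=p\sqrt j+j^{1/4}.$$

Let $J$ be the largest $j$ with $m_j\le n^{1/5}$. For $j\le J$, let $T_j=\hat f_{n,m_j}(x)$ be the estimator (6) with $h=H$. The conditional variances $\sigma_{ij}^2=\mathbf{Var}(T_j-T_i\mid H)$ are known. Define

$$\hat\imath=\min\Big\{0\le i\le J:\ |T_j-T_i|\le\lambda_j\sigma_{ij}+\frac{2\sigma}{\sqrt n}\ \text{ for all }i<j\le J\Big\}.$$

For $0\le i\le J$ put

$$i'=\min\Big(J,\ \Big\lceil\big(\sqrt i+\tfrac18\log(1+i)\big)^2\Big\rceil\Big),\qquad i''=(i')'.$$

The estimator is

$$\hat f_n(x)=\mathrm{median}\big(T_{\hat\imath},\,T_{\hat\imath'},\,T_{\hat\imath''}\big).$$

The purpose of the median is to discard orders slightly below $N$. Its error is then, up to a negligible term, either zero or bounded by one number which is the same for all values of $H$.

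**Proof of the theorem.** All bounds below are uniform in $x$, $\alpha\in\Gamma_n$ and $f\in\mathcal A(\alpha)$, and hold for large $n$. The letter $C$ denotes constants which may depend on $p$, $\delta$, the mixture and the scale. The map $i\mapsto i'$ is non-decreasing, and $\sqrt{i'}\le\sqrt i+\frac18\log(1+i)+1$. Therefore

$$i\le i'\le i''\le C(1+i),\qquad m_{i''}\le C(1+i)^{1/4}e^{\sqrt i}. \tag{12}$$

Put

$$Z_j=\frac{\sqrt n}\sigma\big(T_j-f(x)\big),\qquad Z=\frac{\sqrt n}\sigma\big(\hat f_n(x)-f(x)\big).$$

Let $j_0$ be the least index with $m_{j_0}\ge(1+\varepsilon_n)N$ on an NP scale, and with $m_{j_0}\ge1/c_+$ on a PP scale. In both cases $j_0\le J$. Given $H$, the $Z_j$ are jointly normal, and Lemmas 1 and 3 give

$$\mathbf{Var}(Z_j\mid H)\le Cm_j\quad(j\le J),\qquad|\mathbf E(Z_j\mid H)|\le1\quad(j_0\le j\le J). \tag{13}$$

*Step 1: the event $\hat\imath>j_0$.* If $\hat\imath=i>j_0$, then the comparison of $T_{i-1}$ with some $T_j$, $j\ge i$, has failed. By (13), this has conditional probability at most $\mathbf P(|\zeta|>\lambda_j)\le e^{-\lambda_j^2/2}$ for each $j$. Thus

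$$\mathbf P(\hat\imath=i\mid H)\le\sum_{j\ge i}e^{-s\sqrt j-j^{1/4}/2}\le Ce^{-s\sqrt i-i^{1/4}/4}.$$

On this event $|Z|\le\max(|Z_i|,|Z_{i'}|,|Z_{i''}|)$. For any event $G$ and $i\ge1$, splitting at $|\zeta|=i$ gives

$$\mathbf E\,|\zeta|^p\mathbf 1_G\le i^p\,\mathbf P(G)+Ce^{-i^2/4}.$$

Apply this, given $H$, to the standardized versions of $Z_i,Z_{i'},Z_{i''}$. By (12) and (13),

$$\mathbf E\,|Z|^p\mathbf 1_{\{\hat\imath>j_0\}}\le C\sum_{i\ge1}i^{s/4}e^{s\sqrt i}\Big(i^pe^{-s\sqrt i-i^{1/4}/4}+e^{-i^2/4}\Big)\le C. \tag{14}$$

*Step 2: PP scales.* Here $j_0$ and $j_0''$ are bounded. If $\hat\imath\le j_0$, the three indices lie in $[\hat\imath,j_0'']$. For $l$ in this range, the definition of $\hat\imath$ and Lemma 3(a) give

$$|Z_l|\le|Z_l-Z_{\hat\imath}|+|Z_{\hat\imath}-Z_{j_0}|+|Z_{j_0}|\le C+|Z_{j_0}|.$$

Together with (13) and (14) this gives $\mathbf E|Z|^p\le C$. Hence $\hat f_n\in\mathcal F_p(x)$.

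*Step 3: NP scales.* Let $\Lambda=\sqrt n\,\psi_n/\sigma=(pN\log N)^{1/2}$. Since $m_{j+1}/m_j\to1$, we have

$$m_{j_0}\sim N,\qquad\sqrt{j_0}\sim\log N,\qquad\lambda_{j_0}^2\sim p\log N.$$

Let $j_1$ be the largest index with $\sqrt{j_1}\le\sqrt{j_0}-\frac1{16}\log j_0$. Then $m_{j_1}=o(N)$. If $i>j_1$, then $i\ge j_0/2$, so that $\frac18\log(1+i)\ge\frac1{16}\log j_0$. Consequently

$$i>j_1\quad\Longrightarrow\quad i'\ge j_0. \tag{15}$$

Define

$$\Delta=\frac{\sqrt n}\sigma\big(f_{m_{j_1}}(x)-f(x)\big),\qquad W_1=|Z_{j_1}-\Delta|,\qquad W_0=\max_{j_0\le l\le j_0''}|Z_l|.$$

The number $\Delta$ does not depend on $H$. Lemma 3 gives $\mathbf EW_1^p\le Cm_{j_1}^s=o(\Lambda^p)$. Given $H$, the variable $W_0$ is the largest modulus of at most $Cj_0$ normal variables. By (12) and (13), their means are bounded by 1 and their variances by $Cj_0^{1/4}N$. Hence

$$\mathbf EW_0^p\le C\big(j_0^{1/4}N\log j_0\big)^s=o(\Lambda^p).$$

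We now use the fact that if two of three numbers lie in an interval, then so does their median.

Suppose first that $j_1<\hat\imath\le j_0$. By (15), both $\hat\imath'$ and $\hat\imath''$ lie in $[j_0,j_0'']$. Thus $|Z|\le W_0$.

Suppose next that $\hat\imath\le j_1$. For $\hat\imath\le l\le j_1$, the definition of $\hat\imath$ gives

$$|Z_l-Z_{\hat\imath}|\le C\lambda_{j_0}\sqrt{m_{j_1}}+2=o(\Lambda).$$

Using this for $l$ and for $j_1$, we get

$$|Z_l-\Delta|\le W_1+o(\Lambda),\qquad\hat\imath\le l\le j_1. \tag{16}$$

By (15), at most one entry of the triple $(\hat\imath,\hat\imath',\hat\imath'')$ lies strictly between $j_1$ and $j_0$. Each of the other entries is covered by (16) or by the definition of $W_0$. Therefore

$$|Z|\le|\Delta|+W_0+W_1+o(\Lambda).$$

Moreover, $T_{\hat\imath}$ has passed the comparison with $T_{j_0}$. Put $Y=H_\delta(\theta)^{-1/2}$, so that $Y\le C$. By Lemma 3(a), $|Z_{\hat\imath}-Z_{j_0}|\le\Lambda Y+o(\Lambda)$. Combining this with (16) for $l=\hat\imath$, we obtain

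$$|\Delta|\le\Lambda Y+W_0+W_1+o(\Lambda).$$

The two cases together show that, on the event $\hat\imath\le j_0$,

$$|Z|/\Lambda\le d\,\mathbf 1_{\{d\le Y+R\}}+R. \tag{17}$$

Here $d=|\Delta|/\Lambda$ is non-random, and $R=(W_0+W_1)/\Lambda+o(1)$ is non-negative with $\mathbf ER^p\to0$.

For any $\eta>0$, the right side of (17) is at most

$$(d-\eta)_+\mathbf 1_{\{Y\ge d-\eta\}}+\eta+(C+R)\mathbf 1_{\{R>\eta\}}+R.$$

The first term is bounded by $C$, and its $p$th moment is at most

$$\sup_{y>0}y^p\,\mathbf P(Y\ge y)=\sup_{v>0}v^{-s}\,\mathbf P\big(H_\delta(\theta)\le v\big).$$

The $p$th moments of the last two terms tend to zero. Apply Minkowski's inequality if $p\ge1$, and subadditivity of $t\mapsto t^p$ if $p<1$. The event $\hat\imath>j_0$ adds only $O(\Lambda^{-p})$ to $\mathbf E|Z/\Lambda|^p$, by (14). Letting $n\to\infty$ and then $\eta\to0$ proves the theorem. □

### 4.3 Lower bound

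The next proof applies the two-point argument of Lepskii [1990] conditionally on the design.

**Theorem 3** *Take any $p>0$, any randomized design, an NP scale, $\alpha_n\in\Gamma_n$ and $x\in(-1,1)$. If $\mathcal I_n(x)$ converges in law to $V$ along a subsequence, then along that subsequence every $\tilde f_n\in\mathcal F_p^0(x)$ satisfies*

$$\liminf B_n^s(x,\alpha_n;\tilde f_n)\ge\sup_{v>0}v^{-s}\,\mathbf P(V\le v).$$

**Proof.** Fix $0<w<v$ and $0<\eta<v^{-1/2}$. Take the function (10) with $u=(p\log N/v)^{1/2}$. For large $n$ it belongs to $\mathcal A(\alpha_n)$, and $g_u(x)\sim\psi_n/\sqrt v$.

Let $G=\{|\tilde f_n(x)|>\eta\psi_n\}$. By Markov's inequality and the definition of $\mathcal F_p^0(x)$,

$$\mathbf P_0(G)=O\big((N\log N)^{-s}\big)=o(N^{-s}).$$

Under $\mathbf P_u$, given $X$, the log-likelihood ratio (11) is normal with mean $u^2\mathcal I_n(x)/2$ and variance $u^2\mathcal I_n(x)$. When $\mathcal I_n(x)<w$, these are at most $(w/v)\,s\log N$ and $p\log N$ respectively. Chebyshev's inequality gives

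$$\mathbf P_u\Big(\mathcal I_n(x)<w,\ \frac{d\mathbf P_u}{d\mathbf P_0}>N^s\Big)\to0.$$

It follows that

$$\mathbf P_u\big(G,\ \mathcal I_n(x)<w\big)\le N^s\,\mathbf P_0(G)+o(1)\to0.$$

The law of $\mathcal I_n(x)$ does not depend on $u$, so $\liminf\mathbf P_u(G^c)\ge\mathbf P(V<w)$. On $G^c$ the error at $g_u$ is at least $(v^{-1/2}-\eta-o(1))\psi_n$. Thus

$$\liminf B_n^s(x,\alpha_n;\tilde f_n)\ge(v^{-1/2}-\eta)^p\,\mathbf P(V<w).$$

Let $\eta\to0$. Then let $w$ and $v$ decrease to an arbitrary $v_0>0$, which gives the bound $v_0^{-s}\,\mathbf P(V\le v_0)$. □

**Corollary 1** *Consider a step mixture and a point $\theta\in(0,\pi)$ at which no value of $H$ has a jump. Put $V=H(\theta)$. Uniformly on every NP scale, $A_n(x,\alpha)$ and $B_n(x,\alpha;\hat f_n)$ converge to the two quantities in* (1). *For every $\tilde f_n\in\mathcal F_p^0(x)$, the value of $\liminf_n\inf_{\alpha\in\Gamma_n}B_n(x,\alpha;\tilde f_n)$ is at least the second of them.*

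**Proof.** For small $\delta$ we have $H_\delta(\theta)=V$. By Lemma 3(c), $\mathcal I_n(x)\to V$ for every sequence $\alpha_n\in\Gamma_n$. Now apply Theorems 1–3. □

In particular, $\hat f_n$ is adaptively minimax at such points in the sense of AL, Definition 2. For the coin design of the Introduction, $V$ equals $2/3$ or $4/3$ with equal probabilities. With $p=2$ this gives $A_n\to9/8$ and $B_n\to3/4$.

**Remark 2** *The function $f$ must be fixed before the design is drawn. If it could depend on $H$, Corollary 1 applied to each value of $H$ would give the strong norm in* (1) *for the adaptive risk as well.*

## 5 Optimal designs

**Theorem 4** *Let $p>0$, let $a:[-1,1]\to(0,\infty]$ and $b:[-1,1]\to(0,\infty)$ be measurable, and let $\Psi$ be given by* (8).

(a) *Suppose that $b$ is continuous, that $a$ is either finite and continuous or identically infinite, and that $\int\Psi(a,b)\,d\nu<1$. Then there is a step mixture for which, with the estimator of Theorem 2,*

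$$A_n(x,\alpha)\le a(x)+o(1),\qquad B_n(x,\alpha;\hat f_n)\le b(x)+o(1),$$

*uniformly in $x\in[-1,1]$ and $\alpha\in\Gamma_n$, on every NP scale.*

(b) *Take any randomized design and any NP scale. Suppose that for almost every $x$ there is an estimator $\tilde f_n\in\mathcal F_p^0(x)$ such that*

$$\limsup_{n\to\infty}\sup_{\alpha\in\Gamma_n}A_n(x,\alpha)\le a(x),\qquad\limsup_{n\to\infty}\sup_{\alpha\in\Gamma_n}B_n(x,\alpha;\tilde f_n)\le b(x). \tag{18}$$

*Then*

$$\int\Psi\big(a(x),b(x)\big)\,d\nu(x)\le1. \tag{19}$$

*If for each $n$ the knots are independent, in particular if they are deterministic, then*

$$\int\frac{d\nu(x)}{\min(a(x),b(x))}\le1. \tag{20}$$

**Proof: the upper bound.** Divide $[0,\pi]$ into $D$ equal blocks. Let $a_r$ and $b_r$ be the minima of $a(\cos\theta)$ and $b(\cos\theta)$ on the closed $r$th block. Let $Q_r$ be the function of Lemma 4 for the pair $(a_r,b_r)$.

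By continuity, the average of the numbers $\Psi(a_r,b_r)=\int_0^1Q_r$ is less than one when $D$ is large. Fix such a $D$. For a sufficiently large integer $q$, the positive numbers $v_{r,i}=Q_r(i/q)$ satisfy

$$\frac1{Dq}\sum_{r=1}^D\sum_{i=1}^qv_{r,i}<1. \tag{21}$$

Divide each block into $q$ equal cells. For $\ell=1,\dots,q$, construct a step function $h^{(\ell)}$ as follows.

1. On the $i$th cell of the $r$th block give it the value $v_{r,i+\ell}$, where the second index is reduced modulo $q$ to $\{1,\dots,q\}$. Its mean over $[0,\pi]$ is then the left side of (21).
2. Within distance $2\delta$ of the end-points of all cells, including $0$ and $\pi$, raise it to $2\max_{r,i}v_{r,i}$. Choose $\delta$ so small that all $q$ means remain below one.
3. Multiply it by the constant, greater than one, which makes its mean equal to one.

Let $\theta$ lie in the $i$th cell of the $r$th block. If $\theta$ is within $\delta$ of an end-point of that cell, its whole $\delta$-neighbourhood has been raised. Otherwise this neighbourhood lies inside the cell, and $\theta\in[\delta,\pi-\delta]$. In both cases $h^{(\ell)}_\delta(\theta)\ge v_{r,i+\ell}$.

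Let $H=h^{(\ell)}$ with $\ell$ uniformly distributed. Then $H_\delta(\theta)$ is stochastically at least $Q_r(\lceil qU\rceil/q)$, and hence at least $Q_r(U)$. By Lemma 4,

$$\mathbf EH_\delta(\theta)^{-s}\le a(x)^s,\qquad\mathbf P\big(H_\delta(\theta)\le v\big)\le(b(x)v)^s\quad(v>0).$$

Theorems 1(a) and 2 now give (a).

**Proof of the lower bound.** Fix any sequence $\alpha_n\in\Gamma_n$ and put $\mu(x)=\liminf_n\mathbf E\,\mathcal I_n(x)$. By Lemma 2, $\int\mu\,d\nu\le1$. Consider a point $x\in(-1,1)$ at which $\mu(x)<\infty$ and (18) holds. Almost every point has these properties.

Choose a subsequence along which $\mathbf E\,\mathcal I_n(x)\to\mu(x)$. The laws of $\mathcal I_n(x)$ are then tight. Along a further subsequence they converge to the law of some $V\ge0$ with $\mathbf EV\le\mu(x)$.

By Theorems 1(b) and 3, $V$ satisfies (9) with $a(x)$ and $b(x)$. Lemma 4 gives $\Psi(a(x),b(x))\le\mu(x)$, and integration proves (19).

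Suppose now that the knots are independent. Since $K_L^2(x,z)/K_L(x,x)\le K_L(z,z)\le2L$, we have

$$\mathbf{Var}\,\mathcal I_n(x)\le\frac{2L}n\,\mathbf E\,\mathcal I_n(x)\to0$$

along the subsequence. Hence $V$ is constant, and (9) forces $V\ge1/\min(a(x),b(x))$. This proves (20). □

**Corollary 2** *Fix $p>0$ and an NP scale. For a family $\mathcal D$ of designs put*

$$\kappa(\mathcal D)=\inf\ \limsup_{n\to\infty}\ \sup_{x\in[-1,1]}\ \sup_{\alpha\in\Gamma_n}B_n(x,\alpha;\tilde f_n),$$

*where the infimum is over the designs in $\mathcal D$ and the estimators belonging to $\mathcal F_p(x)$ for all $x\in[-1,1]$.*

(a) *For deterministic designs, and for designs with independent knots, $\kappa=1$.*

(b) *For the family of all randomized designs,*

$$\kappa=\frac p{p+2}.$$

(c) *For $p=2$ and designs whose vector of knots takes at most $q$ values for each $n$, $\kappa=(q+1)/(2q)$.*

**Proof.** Take $a\equiv\infty$ and $b$ constant. Since $\Psi(\infty,b)=p/((p+2)b)$, part (b) is immediate from Theorem 4.

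The lower bound in (a) is (20). For the upper bounds in (a) and (c), note that the construction in the proof of Theorem 4 needs only (21). With $q=1$ it gives a deterministic design, and (21) reads $1/b<1$. With $p=2$ and any $q$, (21) reads $(q+1)/(2qb)<1$.

For the lower bound in (c), the limit $V$ in the proof of Theorem 4(b) takes at most $q$ values $v_1<v_2<\cdots$, with probabilities $\pi_i$. By (9), $bv_i\ge\pi_1+\dots+\pi_i$. Therefore

$$b\,\mu(x)\ge\sum_i\pi_i(\pi_1+\dots+\pi_i)=\frac12\Big(1+\sum_i\pi_i^2\Big)\ge\frac{q+1}{2q}.$$

It remains to integrate with respect to $\nu$. □

Thus, as an infimum over all non-sequential designs, the factor $p\log N$ in $\psi_n^2$ is replaced by $\frac{p^2}{p+2}\log N$. The last corollary describes what this improvement costs when the class is known.

**Corollary 3** *Fix an NP scale.*

(a) *For any $p>0$, if* (18) *holds almost everywhere with $a\equiv1$, then $b\ge1$ almost everywhere.*

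(b) *Let $p=2$, let $a$ and $b\in(\frac12,1)$ be constants, and put*

$$a_*(b)=b\Big(1-\frac12\log(2b-1)\Big).$$

*If $a>a_*(b)$, some step mixture satisfies* (18) *at every $x\in[-1,1]$. If $a<a_*(b)$, no randomized design satisfies* (18) *almost everywhere.*

**Proof.** (a) By Jensen's inequality,

$$\Psi(1,b)=\mathbf EQ(U)\ge\big(\mathbf EQ(U)^{-s}\big)^{-1/s}=1.$$

The inequality is strict for $b<1$, because $Q$ is then not constant. Now use (19).

(b) If $a<b$, then $\Psi(a,b)=1/a>1$. If $a\ge b$, then $\Psi(a,b)=(1+e^{2-2a/b})/(2b)$. This is strictly decreasing in $a$ and equals one at $a=a_*(b)$. Apply Theorem 4. □

For example, $a_*(0.75)<1.01$ and $a_*(0.6)<1.09$. Relative to the asymptotic quadratic risks of the Chebyshev design inside the interval, the adaptive risk can be reduced by 25 or 40 per cent at a cost of 1 or 9 per cent for a known class.
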